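# Smoothing Neural Network for Non-Lipschitz Optimization With a Weakly Convex Loss: Generic Convergence and Local Minimality

Claude

*Autonomous unpublished manuscript*

***Abstract*— The smoothing neural network (SNN) of Bian and Chen minimizes a loss plus non-Lipschitz penalties over a closed convex set. Its theory concerns stationary points, and gives convergence only when these are assumed isolated. We study level-bounded problems with a weakly convex loss and a smooth penalty profile of positive slope. No Kurdyka–Łojasiewicz inequality, definability or active manifold is assumed. The results hold for almost all linear perturbations of the loss and, if the penalized linear forms span the space, for almost all penalty weights. For such problems, every solution of the SNN converges, under every smoothing function and schedule. If the smoothing preserves weak convexity and the feasible set satisfies an error bound, as all polyhedra do, we obtain a convergence rate. Under the same two conditions, an event-triggered input of arbitrarily small total variation makes the network converge to a strong local minimizer from every feasible initial point. For an unsmoothed $C^2$ loss, affine constraints and a Lipschitz schedule, almost every initial point leads to such a minimizer without any input.**

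***Index Terms*— Generic convergence, non-Lipschitz optimization, saddle point, smoothing neural network, strong local minimizer.**

## I. Introduction

Sparse models in image restoration, source separation and variable selection often take the form

$$\min_{x\in\mathcal X}\ \Phi(x)=f(x)+\sum_{i=1}^r\lambda_i\varphi(|d_i^Tx|^p). \tag{1}$$

Throughout, $0<p<1$, $\lambda_i>0$, $d_i\in\mathbb R^n$, the set $\mathcal X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f$ is locally Lipschitz. The profile $\varphi\in C^1[0,\infty)$ satisfies $\varphi(0)=0$ and $|\varphi'|\le l$. Whenever trajectories are considered, the sublevel sets of $\Phi$ in $\mathcal X$ are assumed bounded.

Bian and Chen [1] introduced a projection network for (1), the SNN, driven by a smoothing parameter that decreases to zero. Their main result [1, Theorem 3.2] asserts that the objective values converge, that the velocity is square integrable and vanishes, and that every accumulation point satisfies

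$$0\in x^T\partial f(x)+p\sum_{i=1}^r\lambda_i|d_i^Tx|^p\varphi'(|d_i^Tx|^p)+x^TN_{\mathcal X}(x). \tag{2}$$

It gives convergence when the solutions of (2) are isolated. However, (2) is one scalar condition on $n$ unknowns. Its solutions are typically not isolated, and they need not be minimizers.

Stronger first-order conditions were developed in [2] and, for a network with linear constraints, in [3]. For discrete methods with vanishing smoothing, Tao [4] and Xu, Li and Pong [5] recently proved whole-sequence convergence under Kurdyka–Łojasiewicz (KL) assumptions and restrictions on the schedule. Without such assumptions convergence can fail [6]. The limits in these results are stationary points.

Convergence to minimizers is usually derived from smooth structure near saddle points. This approach covers smooth problems [7] and reweighted methods for sparse regularization [8]. The closest nonsmooth results are those of Davis and Drusvyatskiy [9] and of Bianchi, Hachem and Schechtman [10]. They treat weakly convex functions whose saddle points lie on smooth active manifolds, a property that is generic for definable functions. General convex sets and weakly convex functions need not have such manifolds, and $\Phi$ itself is not weakly convex.

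We strengthen [1, Theorem 3.2] as follows.

1. Every accumulation point satisfies a vector stationarity condition, with no constraint qualification.
2. Suppose $f$ is weakly convex, $\varphi\in C^2$ and $\varphi'>0$. Outside a null set of data, every solution converges, for all smoothing functions and schedules. A rate follows if the smoothing is weakly convex and $\mathcal X$ satisfies an error bound.
3. Under all the conditions of item 2, a small deterministic input makes every limit a strong local minimizer. For a $C^2$ loss used as its own smoothing, affine constraints and a Lipschitz schedule, the unmodified SNN has this property from almost every initial point.

Section IV shows that two assertions of [1, Theorem 3.2], namely $\dot x(t)\to0$ and (2), are false in the stated generality. We therefore do not claim them in that generality.

Several ingredients are borrowed. The basic energy estimate follows [1]. Sard-type genericity arguments appear in [11] and, for general convex and lower-$C^2$ functions, in [12]. We use the normal map of [13], and second-order expansions of Moreau envelopes as in [14]. Perturbing a method when its residual is small is an idea of [15].

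The new step excludes saddle points by an energy balance, without linearizing the dynamics. A descent system that relaxes under a small force must move with the force, whereas a nondegenerate saddle moves against some force. This is a form of the Le Chatelier principle [16]. It requires differentiability of a proximal map at only one point.

Section II collects definitions and tools. Section III contains the main theorems, and Section IV gives applications and counterexamples. Two propositions are proved in the appendices.

*Notation:* $\partial f$ is the Clarke subdifferential, $P_\Omega$ the projection onto $\Omega$, and $N_\Omega$ the normal cone. The matrix $D$ has rows $d_i^T$, and $g(s)=\varphi(|s|^p)$. We write $I(x)=\{i:d_i^Tx=0\}$. For an index set $I$, put

$$L_I=\{x:d_i^Tx=0,\ i\in I\},\quad O_I=\{x:d_i^Tx\ne0,\ i\notin I\},\quad \sigma_I(x)=\sum_{i\in I}|d_i^Tx|^p .$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

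## II. Preliminary Results

The first tool follows from Rademacher's theorem and the area formula.

*Proposition 2.1 ([17]):* Let $U\subseteq\mathbb R^m$ be open, let $\Gamma:U\to\mathbb R^m$ be locally Lipschitz, and let $Z\subset U$ be null. For almost every $y$, the set $\Gamma^{-1}(y)$ misses $Z$, and $\Gamma$ has an invertible derivative at each of its points.

*Proposition 2.2 ([18, Sec. 31]):* Let $\psi$ be proper, closed and convex. The minimum

$$e(\zeta)=\min_x\{\psi(x)+\tfrac12\|x-\zeta\|^2\}$$

is attained at a unique point $\Pi(\zeta)$, characterized by $\zeta-\Pi(\zeta)\in\partial\psi(\Pi(\zeta))$. The proximal map $\Pi$ is nonexpansive, and $\nabla e(\zeta)=\zeta-\Pi(\zeta)$.

We use the smoothing functions of [1], making explicit the continuity and boundedness used there.

*Definition 2.1:* A function $\tilde f:\mathbb R^n\times[0,\infty)\to\mathbb R$ is a *smoothing function* of $f$ if the following hold.

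1. $\tilde f(\cdot,0)=f$, and $|\tilde f(x,\mu)-\tilde f(x,\nu)|\le\kappa|\mu-\nu|$ for a constant $\kappa$.
2. $\nabla_x\tilde f$ exists and is continuous on $\mathbb R^n\times(0,\infty)$.
3. If $x_k\to x$ and $0<\mu_k\to0$, then $\nabla_x\tilde f(x_k,\mu_k)$ is bounded and its cluster points lie in $\partial f(x)$.

A *schedule* is a continuous nonincreasing function $\mu:[0,\infty)\to(0,\infty)$ with limit zero.

As in [1], $g$ is smoothed by $g_\mu(s)=\varphi(\theta^p(s,\mu))$, where

$$\theta(s,\mu)=\begin{cases}|s|,&|s|\ge\mu,\\ s^2/(2\mu)+\mu/2,&|s|<\mu.\end{cases}$$

Since $\theta\ge\max\{|s|,\mu/2\}$, $|\partial_s\theta|\le1$ and $0\le\partial_\mu\theta\le1/2$, we have

$$|sg_\mu'(s)|\le lp|s|^p,\qquad |g_\mu(s)-g_\nu(s)|\le l|\mu^p-\nu^p|. \tag{3}$$

The next definition restricts the problem to the current sparsity pattern, in the spirit of [2].

*Definition 2.2:* A point $x\in\mathcal X$ with $I=I(x)$ is *stationary* if

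$$0\in\partial f(x)+\sum_{i\notin I}\lambda_ig'(d_i^Tx)d_i+N_{\mathcal X\cap L_I}(x). \tag{4}$$

It is a *strong local minimizer* if $\Phi(z)\ge\Phi(x)+c\|z-x\|^2$ for all $z\in\mathcal X$ near $x$.

Every local minimizer satisfies (4). If $\mathcal X$ is polyhedral, or if $L_I$ meets the relative interior $\operatorname{ri}\mathcal X$, then $N_{\mathcal X\cap L_I}=N_{\mathcal X}+L_I^\perp$ [18, Cor. 23.8.1]. In these cases, multiplying (4) by $x^T$ gives (2).

The following assumptions are used only where stated.

- **(A1)** $\varphi\in C^2[0,\infty)$ and $\varphi'>0$ on $[0,\infty)$. For a fixed $\rho\ge0$, the function $f_\rho=f+\frac\rho2\|\cdot\|^2$ is convex on an open convex set containing $\mathcal X$.
- **(A2)** $\tilde f(\cdot,\mu)+\frac\rho2\|\cdot\|^2$ is convex on $\mathcal X$ for all small $\mu$.
- **(A3)** For each $x^*\in\mathcal X$, with $I=I(x^*)$, we have $\operatorname{dist}(x,\mathcal X\cap L_I)=o(\sigma_I(x))$ as $x\to x^*$ in $\mathcal X$.

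*Remark 2.1:* The profiles $z$, $\alpha z/(1+\alpha z)$ and $\log(1+\alpha z)$ of [1] are allowed in (A1). Assumption (A2) holds for $\tilde f=f$ when $f$ is $C^1$, and for the Moreau envelope of a Lipschitz convex loss.

If $\mathcal X$ is polyhedral or $L_I$ meets $\operatorname{ri}\mathcal X$, then $\operatorname{dist}(x,\mathcal X\cap L_I)\le C\operatorname{dist}(x,L_I)$ on bounded subsets of $\mathcal X$ [19]. Since $p<1$, assumption (A3) holds for all polyhedra and whenever $0\in\operatorname{ri}\mathcal X$. It also holds for almost every translate of any closed convex set, because the relative boundary of $L_I-\mathcal X$ is null.

Assume (A1), and let $\mathcal X\cap L_I\neq\emptyset$. Let $\psi_I$ equal $f_\rho$ on $\mathcal X\cap L_I$ and $+\infty$ elsewhere, and let $\Pi_I$ be its proximal map. Define

$$\chi_I(x)=\sum_{i\notin I}\lambda_ig(d_i^Tx)-\frac\rho2\|x\|^2,\qquad \mathcal N_I(\zeta)=\zeta-\Pi_I(\zeta)+\nabla\chi_I(\Pi_I(\zeta)).$$

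The function $\chi_I$ is $C^2$ on $O_I$, and $\mathcal N_I$ is locally Lipschitz on the open set $\Pi_I^{-1}(O_I)$. Condition (4) reads $-\nabla\chi_I(x)\in\partial\psi_I(x)$. Hence $x\mapsto x-\nabla\chi_I(x)$ maps the stationary points with $I(x)=I$ bijectively onto the zeros of $\mathcal N_I$, with inverse $\Pi_I$.

*Definition 2.3:* A stationary point is *nondegenerate* if, at the corresponding zero $\zeta^*$, the map $\Pi_I$ is differentiable and $\mathcal N_I'(\zeta^*)$ is invertible. Problem (1) is *regular* if all its stationary points are nondegenerate.

## III. Main Results

With $\tanh$ acting componentwise, put

$$F(x,\mu,h)=\tilde f(x,\mu)+\sum_{i=1}^r\lambda_ig_\mu(d_i^Tx)-h^T\tanh x .$$

We study the network

$$\dot x(t)=-x(t)+P_{\mathcal X}\big[x(t)-\nabla_xF(x(t),\mu(t),h(t))\big],\qquad x(0)\in\mathcal X. \tag{5}$$

The *input* $h:[0,\infty)\to\mathbb R^n$ is a right-continuous step function of finite total variation, with finitely many jumps on bounded intervals. **For $h\equiv0$, (5) is the SNN of [1].**

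For $x\in\mathcal X$, let $v=\nabla_xF(x,\mu,h)$ and $y=P_{\mathcal X}(x-v)$, and define the *residual*

$$G(x,\mu,h)=\langle v,x-y\rangle .$$

The projection satisfies $\langle v+y-x,z-y\rangle\ge0$ for all $z\in\mathcal X$. Taking first $z=x$ and then a general $z$ gives

$$G\ge\|y-x\|^2,\qquad \langle v,z-x\rangle\ge-G-\sqrt G\,\|z-x\|\quad(z\in\mathcal X). \tag{6}$$

Along a solution we write $G(t)=G(x(t),\mu(t),h(t))$.

Two propositions prepare the main theorem. The first shows that regularity is generic.

*Proposition 3.1:* Under (A1), problem (1) is regular in each of the following cases.

1. For almost every $\lambda\in(0,\infty)^r$, if $\operatorname{rank}D=n$.
2. For almost every $v\in\mathbb R^n$, when $f$ is replaced by $f-v^Tx$.
3. For almost every $b$, if $f(x)=\|Ax-b\|^2$, $\mathcal X$ is affine, $\varphi$ is concave and $\ker A\cap\ker D=\{0\}$.

*Proof:* See Appendix A. ■

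The second describes how a nondegenerate point responds to a small force. Let $B(x)=\operatorname{diag}(\cosh^{-2}x_j)$, the Jacobian of $\tanh$.

*Proposition 3.2:* Assume (A1)–(A3). Let $x^*$ be a nondegenerate stationary point and $I=I(x^*)$. There is a symmetric matrix $M$ with the following properties.

1. If $M$ is not positive semidefinite, there are $x_k\to x^*$ in $(\mathcal X\cap L_I)\setminus\{x^*\}$ with $\Phi(x_k)\le\Phi(x^*)-c\|x_k-x^*\|^2$.
2. If $M$ is positive semidefinite, then $x^*$ is a strong local minimizer. In either case, for $x\in\mathcal X$ near $x^*$,
$$\Phi(x)\ge\Phi(x^*)+c\,\sigma_I(x)-C\|x-x^*\|^2. \tag{7}$$
3. Let $x_k\to x^*$ in $\mathcal X$, $h_k\to0$, $\mu_k>0$, and $\varepsilon_k=(G(x_k,\mu_k,h_k)+\mu_k^p)^{1/2}\to0$. With $w_k=B(x_k)h_k$,
$$\begin{aligned}x_k-x^*&=Mw_k+O(\varepsilon_k)+o(\|w_k\|),\\ \Phi(x_k)-\Phi(x^*)&=\tfrac12w_k^TMw_k+O(\varepsilon_k^2+\varepsilon_k\|w_k\|)+o(\|w_k\|^2).\end{aligned} \tag{8}$$

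*Proof:* See Appendix B. ■

The next theorem needs none of (A1)–(A3).

*Theorem 3.1:* For every smoothing function, schedule and input, (5) has a solution. Every maximal solution is defined on $[0,\infty)$, is bounded, stays in $\mathcal X$, and satisfies

$$\int_0^\infty\|\dot x\|^2dt\le\int_0^\infty G\,dt<\infty .$$

If $h(t)\to0$, then $\Phi(x(t))$ converges and every accumulation point of $x(t)$ satisfies (4).

*Proof:* Peano's theorem gives local solutions. As in [1], variation of constants expresses $x(t)$ as an average of points of $\mathcal X$, so $x(t)\in\mathcal X$.

Let $\omega(\mu)=\kappa\mu+l\|\lambda\|_1\mu^p$. By (3),

$$|F(x,\mu,h)-F(x,\nu,h)|\le\omega(\mu)-\omega(\nu)\qquad(0\le\nu\le\mu). \tag{9}$$

Let $R(t)$ be the sum of the $\ell_1$ norms of the jumps of $h$ after time $t$, and put

$$E(t)=F(x(t),\mu(t),h(t))+\omega(\mu(t))+R(t).$$

The function $E$ does not increase at a jump of $h$. Between jumps it is continuous, and by (9) its upper right Dini derivative is at most $\langle\nabla_xF,\dot x\rangle=-G(t)$. Therefore

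$$E(t)+\int_s^tG\le E(s)\qquad(s\le t). \tag{10}$$

By (9), $\Phi(x(t))\le E(t)+\|h(t)\|_1$. Hence the solution is bounded and global, and $E$ is bounded below. The integral bounds follow from (6) and (10).

Now let $h(t)\to0$. Then $E(t)-\Phi(x(t))\to0$, so $\Phi(x(t))$ converges. Suppose $x(\tau_k)\to x^*$ with $\tau_k\to\infty$. Since $\int_{\tau_k}^{\tau_k+1}G\to0$, there are $s_k\in[\tau_k,\tau_k+1]$ with $G(s_k)\to0$. The Cauchy–Schwarz inequality gives $x(s_k)\to x^*$. Along a subsequence, $\nabla_x\tilde f(x(s_k),\mu(s_k))\to\xi\in\partial f(x^*)$.

Let $I=I(x^*)$, and apply (6) at time $s_k$ with $z\in\mathcal X\cap L_I$. An index $i\in I$ contributes $-\lambda_i(d_i^Tx)g_\mu'(d_i^Tx)$ to $\langle v,z-x\rangle$. This term tends to zero by (3). For $i\notin I$, the smoothing is eventually inactive. In the limit,

$$\Big\langle\xi+\sum_{i\notin I}\lambda_ig'(d_i^Tx^*)d_i,\ z-x^*\Big\rangle\ge0\qquad(z\in\mathcal X\cap L_I),$$

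which is (4). ■

We now specify the input that removes saddle points. Fix amplitudes $a_k>0$ with $\sum a_k<\infty$. Fix unit vectors $e_k$ that have every unit vector as a cluster point.

*Probing rule:* Start with $h=0$ and $t_0'=0$. For $k=1,2,\dots$:

- At the first time $t_k\ge t_{k-1}'+1$ with $G(x(t_k),\mu(t_k),0)+\mu(t_k)^p\le a_k^3$, switch to $h=a_ke_k$.
- At the first time $t_k'\ge t_k+1$ with $G(x(t_k'),\mu(t_k'),a_ke_k)\le a_k^3$, switch back to $h=0$.

Each switching time is finite, because Theorem 3.1 makes $G$ integrable when the input is frozen. The resulting input tends to zero. Its total variation $2\sum a_k$ can be as small as desired. The rule uses only first-order quantities that the network already computes.

*Theorem 3.2:* Assume (A1) and let (1) be regular, as it is for almost all data in the sense of Proposition 3.1. For every smoothing function and schedule, the following hold.

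1. If $h\equiv0$, or more generally $h(t)\to0$, then every solution of (5) converges to a stationary point $x^*$.
2. If (A2) and (A3) hold and $h\equiv0$, then each solution satisfies, with constants that may depend on it,
$$\|x(t)-x^*\|^2+\sigma_{I(x^*)}(x(t))\le C\big(e^{-ct}+\mu(t/2)^p\big).$$
3. If (A2) and (A3) hold and $h$ follows the probing rule, then $x^*$ is a strong local minimizer of (1) for **every** initial point in $\mathcal X$.
4. If $\mathcal X$ is affine, $f\in C^2$, $\tilde f=f$, the schedule is Lipschitz and $h\equiv0$, then $x^*$ is a strong local minimizer for Lebesgue-almost every initial point in $\mathcal X$.

*Proof:* 1) A zero of $\mathcal N_I$ with invertible derivative is isolated. Thus there are at most countably many stationary points. The accumulation points of a bounded solution form a nonempty connected set, and they are stationary by Theorem 3.1. A nonempty countable connected subset of $\mathbb R^n$ is a single point.

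2) For all large $t$,

$$\|x(t)-x^*\|^2+|\Phi(x(t))-\Phi(x^*)|\le C\big(G(t)+\mu(t)^p\big). \tag{11}$$

Otherwise the ratio of the left side to $G+\mu^p$ would tend to infinity along a sequence of times tending to infinity. Along it $G+\mu^p\to0$, contradicting (8) with $h_k=0$.

Let $\mathcal E(t)=E(t)-\Phi(x^*)$. By (10), $\mathcal E(t)\ge\int_t^\infty G$. By (9) and (11), $\mathcal E\le C(G+\mu^p)$ for large $t$. Hence the upper right Dini derivative of $\mathcal E$ is at most $-c\mathcal E+\mu^p$. Integration over $[t/2,t]$ gives

$$\mathcal E(t)\le C\big(e^{-ct}+\mu(t/2)^p\big).$$

Choose $s\in[t,t+1]$ with $G(s)\le\mathcal E(t)$. Since $\|x(s)-x(t)\|^2\le\mathcal E(t)$, inequality (11) at time $s$ gives the bound on $\|x(t)-x^*\|^2$. The bound on $\sigma_{I(x^*)}$ follows from (7) and $\Phi(x(t))\le E(t)$.

3) By 1), the solution converges to a nondegenerate point $x^*$. Let $M$ be its matrix from Proposition 3.2. The probing rule ensures

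$$G(x(t_k),\mu(t_k),0)+G(x(t_k'),\mu(t_k'),a_ke_k)+\mu(t_k)^p=o(a_k^2). \tag{12}$$

Put $u_k=B(x^*)e_k$ and $m_k=u_k^TMu_k$. Applying (8) at the two ends of the $k$th pulse, we obtain

$$\begin{aligned}x(t_k)&=x^*+o(a_k),&\Phi(x(t_k))&=\Phi(x^*)+o(a_k^2),\\ x(t_k')&=x^*+a_kMu_k+o(a_k),\quad&\Phi(x(t_k'))&=\Phi(x^*)+\tfrac12a_k^2m_k+o(a_k^2).\end{aligned}$$

The input is constant on $[t_k,t_k')$. Thus (9), (10) and continuity give

$$\Phi(x(t_k'))-\Phi(x(t_k))\le a_ke_k^T\big(\tanh x(t_k')-\tanh x(t_k)\big)+2\omega(\mu(t_k)).$$

The left side is $\frac12a_k^2m_k+o(a_k^2)$, and the right side is $a_k^2m_k+o(a_k^2)$. Therefore $\liminf m_k\ge0$.

Every unit vector is a cluster point of $(e_k)$, and $B(x^*)$ is invertible. Hence $M$ is positive semidefinite, and $x^*$ is a strong local minimizer by Proposition 3.2.

4) Assumptions (A2) and (A3) hold automatically. Let $W$ be the direction space of $\mathcal X$. The network is $\dot x=-P_W\nabla_xF$, whose right side is locally Lipschitz in $x$, locally uniformly in $t$. Thus $x(0)\mapsto x(T)$ has a locally Lipschitz inverse on its open range, and preimages of null sets are null. By countability, it suffices to show that a fixed stationary point $x^*$ that is not a strong local minimizer attracts a null set.

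Put $I=I(x^*)$, $V=W\cap L_I$, $V_0=W\cap V^\perp$ and $H^*=\nabla^2(f_\rho+\chi_I)(x^*)$. By Proposition 3.2, $P_VH^*|_V$ has a negative eigenvalue. Split $V=V_-\oplus V_+$ into spectral subspaces, with eigenvalues at most $-\gamma<0$ on $V_-\ne\{0\}$ and nonnegative on $V_+$.

We first show that a solution converging to $x^*$ eventually satisfies

$$|d_i^Tx(t)|\le\mu(t)\qquad(i\in I). \tag{13}$$

Let $z=P_{V_0}(x-x^*)$, so that $d_i^Tx=d_i^Tz$ for $i\in I$. There is nothing to prove if $V_0=\{0\}$. Otherwise $\max_{i\in I}|d_i^Tz|$ is a norm on $V_0$. Choose $c_0>0$ such that $\|z\|\le c_0\mu$ implies (13).

For small $s$ and $\mu$ we have $sg_\mu'(s)\ge c\min\{|s|^p,\mu^{p-2}s^2\}$. Hence, at large times with $\|z\|\ge c_0\mu$,

$$\frac{d}{dt}\|z\|\le C-c\|z\|^{p-1}.$$

Since $z\to0$ and $\mu$ is Lipschitz, $\|z\|-c_0\mu$ has derivative at most $-1$ at almost all large times at which it is positive. This proves (13).

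For $|s|<\mu$,

$$\partial_s^2\theta^p=p\theta^{p-2}\big[\tfrac12+(p-\tfrac12)s^2/\mu^2\big]\ge c\mu^{p-2}.$$

So on this interval $g_\mu''\ge c\mu^{p-2}-C\mu^{2p-2}$, which tends to infinity as $\mu\to0$.

Take a small ball $U$ about $x^*$ and a large integer $T$. Consider two solutions that stay in $U$ and satisfy (13) for all $t\ge T$. Their difference $\delta$ solves

$$\dot\delta=-P_W\Big(H(t)+\sum_{i\in I}k_i(t)d_id_i^T\Big)\delta,\qquad\|H(t)-H^*\|\le\eta,\quad k_i(t)\ge K .$$

Here $\eta$ is as small and $K$ as large as we wish, by the choice of $U$ and $T$.

Write $\delta=\delta_-+\delta_++\delta_0$ according to $W=V_-\oplus V_+\oplus V_0$, and let $q=\|\delta_-\|^2-\|\delta_+\|^2-\|\delta_0\|^2$. For suitable $\eta$ and $K$,

$$\tfrac12\dot q\ge\gamma\|\delta_-\|^2-\eta\|\delta\|^2-C\|\delta_0\|\|\delta\|+cK\|\delta_0\|^2\ge\gamma\|\delta_-\|^2-\tfrac\gamma4\|\delta\|^2 .$$

While $q>0$, this gives $\dot q\ge\gamma q$. Since $\delta$ is bounded, we must have $q(T)\le0$.

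The positions at time $T$ of all such solutions therefore lie on a Lipschitz graph over a subset of $V_+\oplus V_0$. This graph is null in $\mathcal X$. Pulling it back to time zero and taking the union over large integers $T$ finishes the proof. ■

*Remark 3.1:* Random timing can replace feedback in part 3). Suppose $\nabla_x\tilde f$ is locally Lipschitz on $\mathbb R^n\times(0,\infty)$, so that solutions are unique. Fix $T_k$ with $T_{k+1}\ge3T_k$, $T_k\ge a_k^{-3}$ and $\mu(T_k)^p\le a_k^3$. Draw the $t_k$ independently and uniformly from $[T_k,2T_k]$. Set $h=a_ke_k$ on $[t_k,3T_k)$ and $h=0$ elsewhere.

For a fixed initial point, (10) bounds $\int G$ by a deterministic constant $C_0$, even if pulses are omitted. Up to time $t_k$, the solution agrees with the one driven by the first $k-1$ pulses, which is independent of $t_k$. Thus $G_k=G(x(t_k),\mu(t_k),0)$ has expectation at most $C_0a_k^3$, and $\sum G_k/a_k^2<\infty$ almost surely. Also, some $t_k'\in(2T_k,3T_k)$ satisfies $G(t_k')\le C_0a_k^3$. So (12) holds almost surely, and the limit is almost surely a strong local minimizer.

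Two standard models need no perturbation of the weights.

*Corollary 3.1:* Let $A$, $\lambda>0$ and $p\in(0,1)$ be arbitrary. Consider either

- $\min\|Ax-b\|^2+\lambda\|x\|_p^p$, for almost every $b$; or
- $\min\{\|x\|_p^p:Ax=b\}$, for every feasible $b$.

With $\tilde f=f$ and any schedule, all solutions of the SNN converge at the rate in Theorem 3.2. If the schedule is Lipschitz, the limit is a strong local minimizer for almost every feasible initial point.

*Proof:* Apply case 3) of Proposition 3.1 with $D=\mathrm{Id}$. For the second model take the zero matrix in the loss. The loss is then constant, so regularity does not depend on its data vector. ■

## IV. Applications and Examples

### A. The Models of Bian and Chen

Corollary 3.1 covers both source separation models in [1]. The power and exponential schedules proposed there are Lipschitz.

The image restoration model has a least-squares loss and a box constraint. If the blurring matrix has full column rank, case 2) of Proposition 3.1 gives regularity for almost every observed image. Parts 1)–3) of Theorem 3.2 then apply.

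The variable selection loss $\log(1+\|Ax-b\|^2)$ has a bounded Hessian, so all four parts apply for almost all weights. The condition number of an affine positive definite family $S(x)$ is the maximum of $u^TS(x)u/v^TS(x)v$ over unit vectors $u,v$. It is therefore weakly convex near the feasible box, and part 1) applies for almost all weights.

### B. The Exceptional Set Is Necessary

Let $\mathcal X=[1,5]$, take the penalty $|x|^p$, and let $f$ be smooth with $f(x)=-x^p$ near $\mathcal X$. For $x$ near $\mathcal X$ and $0<\mu\le1$, put

$$\tilde f(x,\mu)=f(x)-\mu^2\cos(2\log\mu)\,x,$$

and cut off the last term elsewhere. Assumptions (A1)–(A3) hold. For $\mu(t)=(1+t)^{-1/2}$, the SNN has the nonconvergent solution $x(t)=3+\sin\log(1+t)$.

### C. A Nondegenerate Saddle With an Open Set of Attracted Points

Let $\mathcal X=\mathbb R^2$, take the penalty $\|x\|_p^p$, and write $(s,y)=x-(2,2)$. Choose $\beta\in C_c^\infty(\mathbb R)$ with $\beta(\tau)=2\tau^2$ on $[-1,1]$. The function $s^4\beta(y/s^2)$, extended by zero at $s=0$, has a locally Lipschitz gradient of size $O(s^2)$. Hence there is a compactly supported $f$ with Lipschitz gradient such that, near $(2,2)$,

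$$\Phi=\tfrac12s^2-\tfrac12y^2+s^4\beta(y/s^2).$$

At $(2,2)$, the gradient of $\Phi$ vanishes and has derivative $\operatorname{diag}(1,-1)$. This point is a nondegenerate saddle.

Take $\tilde f=f$ and $\mu\le1$. On the open set $|y|<s^2$ with $s$ small, the SNN reads $\dot s=-s$, $\dot y=-3y$. That set is invariant and is attracted to the saddle. Thus, without $C^2$ smoothness, nondegeneracy of a saddle does not make its basin null. The argument for part 3) still excludes this saddle.

### D. Two Assertions in [1] That Need Further Hypotheses

First, (2) can fail. Let $\mathcal X$ be the unit disc centered at $(1,1)$, and let $\Phi(x)=x_1+|x_2|^p$ with $p<1/2$. Since $|x_1-1|\le\sqrt{2x_2}$ on $\mathcal X$, the point $x^*=(1,0)$ is a strict local minimizer.

Any other nearby stationary point would lie on the circle and satisfy $p(1-x_1)x_2^{p-1}=1-x_2$. This is impossible for small $x_2$, because $|1-x_1|\ge\sqrt{x_2}$ there. By (10) and Theorem 3.1, the SNN started at $x^*$ with small $\mu(0)$ converges to $x^*$. At that point, (2) reads $0=1$.

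Second, $\dot x$ need not tend to zero. Let $\mathcal X=\mathbb R$, $D=0$, $f(x)=|x|+x/2$ and $\tilde f=\theta(x,\mu)+x/2$. In an auxiliary time $\tau$, solve

$$\mu'=-k\mu,\qquad t'=\mu,\qquad y'=\tfrac12-(1-k)y,\qquad(\mu,t,y)(0)=(1,0,\tfrac12).$$

Choose $k(\tau)\in(0,\frac12]$ continuous and equal to $\frac12$ on infinitely many disjoint unit intervals. Make it so small on long gaps between them that $t\to\infty$.

Then $\mu$ is a decreasing $C^1$ schedule, $y\in[\frac12,1]$, and $x=-y\mu$ solves the SNN with $\dot x=y-\frac12$. At the end of each unit interval, $\dot x\ge\frac12(1-e^{-1/2})$.

## V. Conclusion

Under (A1), the SNN converges for almost all data, with no restriction on the convex feasible set, the smoothing function or the schedule. Under (A2) and (A3) it has a convergence rate, and a small probing input turns every limit into a strong local minimizer. These results use no KL inequality, definability or active manifold.

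The null set of exceptional data cannot be removed, and the rate is not claimed to be sharp. For nonsmooth data, we do not know whether the unmodified SNN with a natural smoothing avoids saddle points for almost every pair of weights and initial point.

## Appendix A: Proof of Proposition 3.1

There are finitely many index sets, so we fix $I$ and drop it from the notation.

1) The map $\Pi$ does not depend on $\lambda$. Since $\operatorname{dom}\psi\subseteq L$, we have $\Pi=\Pi\circ P_L$, and $\mathcal N(\zeta+\nu)=\mathcal N(\zeta)+\nu$ for $\nu\in L^\perp$. It therefore suffices to show that, at each zero of $P_L\mathcal N|_L$, the map $\Pi|_L$ is differentiable and $P_L\mathcal N|_L$ has an invertible derivative. The case $L=\{0\}$ is trivial.

Since $\operatorname{rank}D=n$, some indices $S\subseteq I^c$ give a basis $\{P_Ld_i\}_{i\in S}$ of $L$. For $\zeta\in L\cap\Pi^{-1}(O)$, let $K(\zeta):\mathbb R^S\to L$ have columns $g'(d_i^T\Pi(\zeta))P_Ld_i$. This map is invertible because $g'$ does not vanish. Thus

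$$P_L\mathcal N(\zeta)=K(\zeta)\big(\lambda_S-\Lambda(\zeta,\lambda_{S^c})\big)$$

for a locally Lipschitz map $\Lambda$.

Apply Proposition 2.1 to $(\zeta,\lambda_{S^c})\mapsto(\Lambda,\lambda_{S^c})$, a map between spaces of dimension $r$. Take for $Z$ the null set on which $\Pi|_L$ is not differentiable at $\zeta$. For almost every $\lambda$, at every zero of $P_L\mathcal N|_L$, the map $\Pi|_L$ is differentiable and $\partial_\zeta\Lambda$ is invertible. The derivative of $P_L\mathcal N|_L$ there is $-K\,\partial_\zeta\Lambda$, which is invertible.

2) The perturbed maps are $\Pi(\zeta+v)$ and $\mathcal N(\zeta+v)-v$. Apply Proposition 2.1 to $\mathcal N$, with $Z$ the set where $\Pi$ is not differentiable.

3) Let $V$ be the direction space of $\mathcal X\cap L$. Consider the $C^1$ map $(x,b)\mapsto P_V\nabla(f_\rho+\chi)(x)\in V$ for $x\in\mathcal X\cap L\cap O$. If $y\in V$ is orthogonal to the range of its derivative, then

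$$Ay=0,\qquad\sum_{i\notin I}\lambda_ig''(d_i^Tx)(d_i^Ty)^2=0 .$$

Since $g''<0$ away from zero, we get $Dy=0$, and so $y=0$. The map is therefore a submersion.

Its zero set is a $C^1$ manifold with the same dimension as the space of vectors $b$. Apply Sard's theorem to the projection onto $b$. For almost every $b$, the operator $P_V\nabla^2(f_\rho+\chi)|_V$ is invertible at all zeros.

By the implicit function theorem, $\Pi$ is $C^1$. Its derivative $Q$ has range in $V$ and satisfies $P_V(u-Qu)=P_V\nabla^2f_\rho\,Qu$. If $\mathcal N'u=0$ at a zero of $\mathcal N$, then $P_V\nabla^2(f_\rho+\chi)Qu=0$. Hence $Qu=0$, and so $u=\mathcal N'u=0$.

## Appendix B: Proof of Proposition 3.2

We again drop the index $I$. Put

$$\zeta^*=x^*-\nabla\chi(x^*),\quad Q=\Pi'(\zeta^*),\quad H=\nabla^2\chi(x^*),$$
$$J=\mathcal N'(\zeta^*)=\mathrm{Id}-Q+HQ,\qquad M=QJ^{-1}.$$

The envelope $e$ of $\psi$ is twice differentiable at $\zeta^*$, with Hessian $\mathrm{Id}-Q$. Hence $Q$ is symmetric. So is $M$, because $J^TMJ=Q-Q^2+QHQ$.

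For $x^*+y\in\mathcal X\cap L$ and any $u$,

$$\psi(x^*+y)\ge e(\zeta^*+u)-\tfrac12\|\zeta^*+u-x^*-y\|^2,$$

with equality when $x^*+y=\Pi(\zeta^*+u)$. Expand $e$ and $\chi$ to second order, and use $\Phi=\psi+\chi$ on $\mathcal X\cap L$. The linear terms cancel, leaving

$$\Phi(x^*+y)-\Phi(x^*)\ge u^Ty-\tfrac12u^TQu+\tfrac12y^T(H-\mathrm{Id})y+o(\|u\|^2+\|y\|^2). \tag{14}$$

In the equality case $y=Qu+o(\|u\|)$, so

$$\Phi(\Pi(\zeta^*+u))-\Phi(x^*)=\tfrac12(Ju)^TM(Ju)+o(\|u\|^2). \tag{15}$$

1) Choose $u$ with $(Ju)^TM(Ju)<0$ and let $x_k=\Pi(\zeta^*+u/k)$. For large $k$, the claim follows from (15) and $\|x_k-x^*\|\le\|u\|/k$.

2) For $x\in\mathcal X$ near $x^*$, let $\bar x=P_{\mathcal X\cap L}(x)$. Then $\|\bar x-x^*\|\le\|x-x^*\|$. Since $f_\rho+\chi$ is Lipschitz near $x^*$ and $\varphi'(0)>0$, assumption (A3) gives

$$\Phi(x)\ge\Phi(\bar x)-C\|x-\bar x\|+2c\,\sigma(x)\ge\Phi(\bar x)+c\,\sigma(x). \tag{16}$$

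Together with (14) for $u=0$, this proves (7).

Let $M$ be positive semidefinite. Near $x^*$ we have $\|x-\bar x\|^2\le\sigma(x)$, so by (16) it suffices to prove quadratic growth on $\mathcal X\cap L$. Suppose it fails. Then there are points $x^*+\tau_ky_k\in\mathcal X\cap L$, with $\tau_k\downarrow0$ and unit vectors $y_k\to y$, such that

$$\limsup_k\ \tau_k^{-2}\big(\Phi(x^*+\tau_ky_k)-\Phi(x^*)\big)\le0 .$$

Taking $u=\tau_kv$ in (14) gives

$$v^Ty-\tfrac12v^TQv+\tfrac12y^T(H-\mathrm{Id})y\le0\qquad\text{for all }v\in\mathbb R^n.$$

Hence $y\perp\ker Q$, so $y=Qv$ for some $v$. For this $v$, the inequality says $(Jv)^TM(Jv)\le0$. Thus $y=MJv=0$, contradicting $\|y\|=1$.

3) We omit the index $k$ and take $k$ large. Put

$$\xi=\nabla_x\tilde f(x,\mu)+\rho x,\qquad\eta=w-\nabla\chi(x),\qquad\Sigma=\sum_{i\in I}\lambda_i(d_i^Tx)g_\mu'(d_i^Tx).$$

The vectors $\xi$ and $\eta$ are bounded. Each term of $\Sigma$ is nonnegative, and is at least $c|d_i^Tx|^p$ when $|d_i^Tx|\ge\mu$. Hence $\Sigma\ge c(\sigma(x)-r\mu^p)$. By (6),

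$$\langle\xi-\eta,z-x\rangle\ge\Sigma-\varepsilon^2-\varepsilon\|z-x\|\qquad(z\in\mathcal X\cap L). \tag{17}$$

Taking $z=\bar x$ gives $c\,\sigma(x)\le C\varepsilon^2+C\|x-\bar x\|$. By (A3),

$$\sigma(x)+\|x-\bar x\|=O(\varepsilon^2). \tag{18}$$

Let $\zeta=x+\eta$ and $\hat x=\Pi(\zeta)$. Then $\zeta\to\zeta^*$ and $\hat x\to x^*$. Define

$$\Delta=f_\rho(\hat x)-f_\rho(x)-\langle\eta,\hat x-x\rangle .$$

Assumption (A2) gives $f_\rho(\hat x)\ge f_\rho(x)+\langle\xi,\hat x-x\rangle-2\kappa\mu$. Using (17) with $z=\hat x$, and $\mu\le\mu^p\le\varepsilon^2$, we obtain

$$\Delta\ge-\varepsilon\|\hat x-x\|-C\varepsilon^2 .$$

On the other hand, $\zeta-\hat x\in\partial\psi(\hat x)$ gives $f_\rho(\bar x)\ge f_\rho(\hat x)+\langle\zeta-\hat x,\bar x-\hat x\rangle$. By (18), replacing $\bar x$ with $x$ costs $O(\varepsilon^2)$. Hence

$$\Delta\le-\|\hat x-x\|^2+C\varepsilon^2 .$$

The two bounds show that $\|\hat x-x\|=O(\varepsilon)$ and $\Delta=O(\varepsilon^2)$. Taylor's formula for $\chi$ and (18) now give

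$$\Phi(\hat x)-\Phi(x)=\langle w,\hat x-x\rangle+O(\varepsilon^2)=O(\varepsilon^2+\varepsilon\|w\|). \tag{19}$$

Finally,

$$\mathcal N(\zeta)=w+x-\hat x+\nabla\chi(\hat x)-\nabla\chi(x)=w+O(\varepsilon).$$

With $u=\zeta-\zeta^*$, we also have $\mathcal N(\zeta)=Ju+o(\|u\|)$. Since $J$ is invertible, $u=O(\|w\|+\varepsilon)$ and $Ju=w+O(\varepsilon)+o(\|w\|)$.

The first line of (8) follows from $\hat x-x^*=MJu+o(\|u\|)$ and $\|\hat x-x\|=O(\varepsilon)$. The second follows from (15) and (19).
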